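# Completely Uncoupled Utility Maximization in Random State Dependent Networks Takes $n^{16/25+o(1)}$ Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long completely uncoupled users need to learn good associations in a typical network with a hidden, deterministically evolving state. The network has $n$ states, a uniformly random transition function, and i.i.d. rate vectors with atomless marginals. There is a fixed number $N\ge2$ of users, each with at least two access points and a continuous utility. We identify the largest sum utility that can be guaranteed with high probability as $n\to\infty$. Users who know $n$, start together and observe only their own rates approach it after $n^{16/25}\log^{29}n$ slots, having visited a vanishing fraction of the states. The exponent is exact. Within $n^{16/25}/\log n$ slots, even a centralized controller that observes the state obtains asymptotically the same average rates as random association.

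## I. Introduction

The throughput of a wireless user may depend on a background state, such as the channel assignment of the access points (APs), that itself reacts to the users' associations. Ramakrishnan, Ramaiyan and Naveen [1] showed that a hidden state is no obstacle to utility maximization when it evolves deterministically. Under irreducibility and interdependence assumptions, their completely uncoupled algorithm selects a near-optimal *configuration cycle*, a periodic sequence of states and associations.

That guarantee concerns stationary behaviour and gives no bound on the time needed to find the cycle. The number $n$ of states can be very large, and in the worst case a good cycle may be hidden anywhere. It is therefore natural to ask about a typical network. Must the users explore most of its states?

We answer this question for the random network defined in Section II. Let $\mu$ be the mean rate vector, and let $W^*$ be the explicit benchmark in (2). We prove the following as $n\to\infty$.

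1. *Benchmark.* No sum utility above $W^*$ can be guaranteed with high probability, even with full knowledge of the network. No learning rule exceeds $W^*$ by a constant over a growing horizon of $o(n)$ slots (Theorem 1).
2. *Impossibility.* Over a growing horizon of at most $n^{16/25}/\log n$ slots, the average rates of every learning rule converge to $\mu$. This includes centralized rules that observe the state (Theorem 2).
3. *Algorithm.* Completely uncoupled users who know $n$ and start together obtain at least $W^*-o(1)$, with high probability, at every horizon beyond $n^{16/25}\log^{29}n$ (Theorem 3).

Thus, whenever $W^*$ exceeds the sum utility of $\mu$, the learning time is $n^{16/25+o(1)}$. Hiding the state and uncoupling the users do not change the exponent.

The exponent has the following informal explanation. Put $x\approx n^{1/25}$. In $x^{16}$ slots the trajectory runs into its own past about $x^7$ times, so it has about $x^7$ chances to try an alternative. A cycle that beats $\mu$ by a constant must therefore have length at most about $x^7$. The difficulty is to close so short a cycle. Its forward end can be fanned out to $x^{14}$ states, so its backward end must be reachable quickly from $x^{11}$ states. We show that a funnel of this size can be built in the available time, and that a substantially larger one cannot.

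***Related Work:*** The algorithms of [1] extend the learning rule of Marden, Young and Pao [2] to utilities of average rates. The stateless case is treated in [3]. We borrow from these works the rule that a user approves an outcome of utility $u$ with probability $\epsilon^{1-u}$.

Regret in deterministic Markov decision processes with an observed state is studied in [4], [5], and learning from a single trajectory in [6]. These results concern a given or worst-case model, in which every configuration may have to be tried. Work on learning random automata, such as [7], seeks their input-output behaviour from many separate words. We know of no earlier result that determines the time needed to control a random automaton along one trajectory.

Several of our ingredients are known.

- The benchmark is the asymptotic shape of a branching random walk, due to Biggins [8]. Theorem 1(i) adapts the short-cycle argument of Mathieu and Wilson [9].
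- Sharp mixing results for sparse random chains are due to Bordenave, Caputo and Salez [10]. We prove the weak bound that we need.
- Searching a random tree block by block goes back to Karp and Pearl [11].
- The pairwise merging in our algorithm is the diamond structure of Kelsey and Kohno [12], analysed in [13].

The new steps are the two-level funnel, its construction without resets or state observations, and the matching bound on all funnels.

***Paper Outline:*** Section II gives the model and Section III establishes the benchmark. Section IV proves the impossibility result. Section V presents and analyses the algorithm. Section VI evaluates an example. The lemmas are proved in the Appendix.

## II. System Model

There are $N\ge2$ users. User $i$ chooses from a set $\mathcal A_i$ of at least two APs. Let $\mathcal A=\prod_i\mathcal A_i$ and $q=|\mathcal A|\ge4$. The state space $\mathcal S$ has $n$ elements, and a pair $(s,\mathbf a)\in\mathcal S\times\mathcal A$ is a *configuration*. As in [1], the rate vector in slot $t$ and the next state are

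$$r(t)=f(s(t),\mathbf a(t))\in[0,1]^N,\qquad s(t+1)=g(s(t),\mathbf a(t)).$$

The initial state $s(0)$ is fixed, and the state cannot be reset.

**Assumption 1** (Random network). The values $g(s,\mathbf a)$ are independent and uniform on $\mathcal S$. The vectors $f(s,\mathbf a)$ are independent of each other and of $g$. They have a common law $\nu$ whose one-dimensional marginals have no atoms.

The network is drawn once and then stays fixed. We regard it as a directed multigraph on $\mathcal S$ whose edges are the configurations. The rates of different users in one configuration may be correlated.

***Average Rate and Utilities:*** Each user has a continuous utility $U_i:[0,1]\to[0,1]$, which need not be concave. Write

$$\bar r(T)=\frac1T\sum_{t<T}r(t),\qquad W(r)=\sum_iU_i(r_i).$$

Let $\xi$ have law $\nu$, put $\mu=\mathbb E\xi$, and define

$$I(r)=\sup_{\theta\in\mathbb R^N}\left\{\langle\theta,r\rangle-\log\mathbb E e^{\langle\theta,\xi\rangle}\right\},\tag{1}$$

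$$\mathcal B=\{r:I(r)\le\log q\},\qquad W^*=\max_{r\in\mathcal B}W(r).\tag{2}$$

The set $\mathcal B$ is compact and convex. If $\nu$ has a density, then $\mu$ is an interior point of $\mathcal B$. In that case $W^*>W(\mu)$ for strictly increasing utilities.

***Optimization Framework:*** A *controller* is a randomized rule that chooses $\mathbf a(t)$ from the current state and all past states, associations and rates. It may know $n$, $\nu$ and the utilities, but it has no other information about $f$ and $g$. A rule is *completely uncoupled* if each user chooses using only its own past associations, its own past rates and private randomness. The aim is to make $W(\bar r(T))$ large for $T$ as small as possible.

A slot is *fresh* if its configuration has not been played before. Given the past and the chosen configuration, a fresh slot produces a uniform next state and an independent rate vector of law $\nu$.

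Throughout, $n\to\infty$ with $N$, $\mathcal A$, $\nu$ and the utilities fixed. Implicit constants may depend on these data. "With high probability" (w.h.p.) refers to both the network and the rule. Distances between rate vectors are in the $\ell_1$ norm. We put $x=\lceil n^{1/25}\rceil$, so that $n\le x^{25}\le2n$ for large $n$.

## III. Known Network: The Benchmark

Let $\bar\xi_j$ be the average of $j$ independent copies of $\xi$. Label the edges of a $q$-ary tree with independent copies of $\xi$. Let $\mathcal V_h$ be the set of label averages along the $q^h$ paths from the root to depth $h$. Write $d_H$ for Hausdorff distance.

**Lemma 1.** (a) For every $\eta>0$ there are $C,c>0$ such that $q^j\,\mathbb P\{\operatorname{dist}(\bar\xi_j,\mathcal B)\ge\eta\}\le Ce^{-cj}$ for all $j$.

(b) $\mathbb E\,d_H(\mathcal V_h,\mathcal B)\to0$ as $h\to\infty$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let Assumption 1 hold and fix $\delta>0$.

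(i) With probability bounded away from zero, the network is such that every association sequence satisfies $\limsup_{T\to\infty}W(\bar r(T))\le W^*+\delta$.

(ii) If $T\to\infty$ and $T=o(n)$, then every controller has $W(\bar r(T))\le W^*+\delta$ w.h.p.

*Proof.* Choose $\eta>0$ so that $W\le W^*+\delta$ within distance $2\eta$ of $\mathcal B$. Call a path or cycle *bad* if its average rate is at distance at least $\eta$ from $\mathcal B$. Put $b_j=q^j\,\mathbb P\{\operatorname{dist}(\bar\xi_j,\mathcal B)\ge\eta\}$.

The expected number of bad simple cycles of length $j$ is at most $b_j/j$. The expected number of bad simple paths of length $j$ from $s(0)$ is at most $b_j$. Every trajectory decomposes into simple cycles and one simple path from $s(0)$. By convexity, a union of pieces that are not bad has average within $\eta$ of $\mathcal B$.

(i) For fixed $L$, the number of bad simple cycles of length at most $L$ converges to a Poisson variable of mean $\sum_{j\le L}b_j/j$. Indeed, in the $m$th factorial moment, tuples of vertex-disjoint cycles contribute the $m$th power of this sum, up to $o(1)$. Every other tuple spans more edges than vertices, so these tuples contribute $O(1/n)$.

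Let $L\to\infty$ and use Lemma 1(a). The probability that there is no bad simple cycle has lower limit at least $\exp(-\sum_jb_j/j)>0$. On that event, $\operatorname{dist}(\bar r(T),\mathcal B)\le\eta+Nn/T$.

(ii) To complete a cycle of length at most $L$, a fresh slot must lead to a state from which $s(t)$ is reachable along fewer than $L$ played edges. Each visited state reaches at most $q^L$ states in this way, and each state is the tail of at most $q$ fresh edges. So the probability of completing such a cycle is at most $q^{L+1}(T+1)/n=o(1)$.

With probability $1-O(e^{-cL})$, no simple cycle and no simple path from $s(0)$ of length greater than $L$ is bad. When both events hold, $\operatorname{dist}(\bar r(T),\mathcal B)\le\eta+NL/T$. Let $n\to\infty$ and then $L\to\infty$. ∎

*Remark 1.* A particular network may contain an exceptional short cycle with utility above $W^*$. Theorem 1 says that such a cycle cannot be relied on to exist, and cannot be exploited in $o(n)$ slots.

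## IV. Known State: No Gain Below the Threshold

Fix a controller and run it for $T_0=\lfloor n^{16/25}/\log n\rfloor$ slots. We show that it cannot close a cycle of length at most $\ell:=x^7$, and that longer cycles are of no use to it.

### A. Collisions

Let $G_t$ be the graph of the states $s(0),\dots,s(t)$ and the edges played before slot $t$. An edge first played in slot $t$ is a *collision* if its head is already in $G_t$. Otherwise it is a *tree edge*. The tree edges form a tree directed away from $s(0)$.

The number of collisions is stochastically dominated by $\mathrm{Bin}(T_0,T_0/n)$. So w.h.p. it is less than

$$k:=\lceil2T_0^2/n\rceil=O(x^7/\log^2n).$$

We stop the process at the $k$th collision, which w.h.p. changes nothing.

Let $P_\lambda(v)$ consist of $v$ and its $\lambda$ nearest ancestors in the tree, or all its ancestors if there are fewer. This set is fixed once $v$ is discovered. Let $D_t^\lambda$ be the set of vertices $v$ for which $P_\lambda(v)$ contains the head of a collision of $G_t$.

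The *$\lambda$-arms* of a collision $u\to v$ are $P_\lambda(u)$ and $P_\lambda(v)$. We use two counts, both nondecreasing in time:

- $X_\lambda$ is the number of collisions with a $\lambda$-arm that contains the head of another collision.
- $Y$ is the number of collisions $e$ for which there are two further distinct collisions, one with its head in each $\ell$-arm of $e$.

**Lemma 2.** For $\lambda\ge1$, we have $|D_t^\lambda|\le5k\lambda$, and at most $5qk\lambda$ fresh slots have $s(t)\in D_t^\lambda$. W.h.p., $X_{x^6}\le x^4$ and $Y\le x^3$ throughout the run.

*Proof.* See Appendix B. ∎

The next lemma is deterministic. It bounds every funnel that a controller can build.

**Lemma 3.** Suppose that $X_{x^6}\le x^4$ and $Y\le x^3$ in $G_t$. Then every vertex of $G_t$ is reachable within $\ell$ steps from at most $12x^{11}$ vertices.

*Proof.* See Appendix C. ∎

### B. Impossibility Result

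**Theorem 2.** Let Assumption 1 hold, and let $T\to\infty$ with $T\le n^{16/25}/\log n$. For every controller, $\bar r(T)\to\mu$ in probability.

*Proof.* We first exclude short cycles. A cycle of length at most $\ell$ can be created only in a fresh slot $t$. In that slot, $s(t+1)$ must belong to the set of vertices that reach $s(t)$ within $\ell$ steps in $G_t$.

If $s(t)\notin D_t^\ell$, this set is exactly $P_\ell(s(t))$. There are at most $5qk\ell$ other fresh slots. In each of them the set has size at most $12x^{11}$, as long as the bounds of Lemma 2 hold. Hence a short cycle appears with probability at most

$$o(1)+\frac{T_0(\ell+1)}n+\frac{5qk\ell\cdot12x^{11}}n=o(1).$$

So w.h.p. no state recurs within $\ell$ slots.

Number the edges in order of discovery. Their rate vectors $\xi_1,\xi_2,\dots$ are i.i.d. If $T\le\ell$, then w.h.p. all $T$ slots are fresh, and the law of large numbers applies.

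Suppose $T>\ell$. By Hoeffding's inequality and a union bound, w.h.p. every interval $J\subseteq\{1,\dots,T_0\}$ satisfies

$$\Big\|\sum_{j\in J}(\xi_j-\mu)\Big\|\le N\sqrt{2|J|\log n}.\tag{3}$$

Cut the $T$ slots into windows with lengths between $\ell/2$ and $\ell$. No edge repeats within a window.

Let $e,e'$ be played consecutively, and suppose that $e'$ does not directly follow $e$ in the discovery order. Then either $e$ or the edge discovered just before $e'$ is a collision. Otherwise both would be tree edges entering the tail of $e'$, and hence would be the same edge.

A window of length $w$ therefore splits into at most $2k+1$ intervals of the discovery order. By (3) and the Cauchy–Schwarz inequality, its average differs from $\mu$ by at most

$$N\sqrt{2(2k+1)(\log n)/w}=O(1/\sqrt{\log n}).$$

Averaging over the windows completes the proof. ∎

## V. Unknown State: Optimality Above the Threshold

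Each user now knows only $n$, its own set of APs and its own utility. The users start in the same slot, and each remembers its own associations and exact rates. They need no identifiers, no shared randomness and no knowledge of $N$ or $\nu$.

### A. Routes and Samples

Almost surely, each $f_i$ takes distinct values at distinct configurations. Every user can therefore tell whether two slots had the same configuration.

Consequently all users can maintain the same *record*. Its vertices are the configurations played so far, each named by the first slot in which it occurred. It has an arc $c\to c'$ whenever $c'$ was played directly after $c$. A *route* is a walk in the record. Having just played $c$, the users can follow any route from $c$, each by repeating its own earlier associations. Ties between routes or configurations are broken by slot numbers.

In *random play*, every user chooses its AP uniformly and independently. Put $\tau=\lceil\log^4n\rceil$. A *sample* is $\tau$ slots of random play, and its *mark* is its last configuration. Let $\pi$, which depends on $g$, be the law of the mark of a sample started at $s(0)$.

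**Lemma 4.** W.h.p., $g$ has the following property. From every starting state, the law of the mark is within $n^{-3}$ of $\pi$ in total variation.

*Proof.* See Appendix D. ∎

The algorithm will use fewer than $n$ samples while learning. By coupling, at a cost of $o(1)$ in probability, we may treat each mark as a draw from $\pi$ that is independent of the past, given the network. In particular:

> **(H)** Suppose a set $Z$ is determined before $p$ samples are played, and $p\,\pi(Z)\ge\tau/(64q)$. Then one of their marks lies in $Z$, except with probability $e^{-\tau/(64q)}=n^{-\omega(1)}$.

**Lemma 5.** Draw $m$ groups of $\beta\ge\tau$ independent points from $\pi$, where $m\beta\le n$. With probability $1-n^{-\omega(1)}$, for every $j$, the union of any $j$ groups has $\pi$-measure at least $j\beta/(16qn)$.

*Proof.* See Appendix E. ∎

### B. User Association Algorithm

The parameters are

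$$h=\lceil(\log\log n)^{1/3}\rceil,\qquad\epsilon=e^{-h^2},\qquad K=\tau^3x^7.$$

Stage 1 defines a *home* configuration $o$ and a set $H$ of configurations with short routes to $o$. The later stages use three operations.

- *Go home:* play samples, at most $x^9$ of them, until a mark lies in $H$. Then follow a shortest route to $o$.
- *Go to $u$:* go home, and then follow a shortest route from $o$ to $u$.
- $\mathrm{Fan}(u,p,\lambda)$: repeat $p$ times the step "go to $u$ and play $\lambda$ samples". The output consists of these $p\lambda$ marks. Each of them has a route from $u$ of length at most $\tau\lambda$.

---

**Algorithm 1: User Association Algorithm**

**Stage 1 (Map).** Play $2\tau x^{16}$ samples. Let $o$ be mark number $\tau x^9$. Let $H$ be the set of configurations that now have a route to $o$ of length at most $\tau^3x^9$.

Cut the marks into consecutive groups of size $x^7$. Call the odd-numbered groups *legs*, and call the group after a leg its *foot*.

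**Stage 2 (Collect legs).** Do the following $x^3$ times.

1. Set $u=o$.
2. Repeat $x$ times: run $\mathrm{Fan}(u,x^3,x^6)$, replace $u$ by an output mark lying in the foot of an unused leg, and declare that leg used.
3. Append $u$ to a list of *tips*.

**Stage 3 (Merge).** While the list has $M\ge2$ entries, perform the following round.

1. Call the first $\lceil M/2\rceil$ tips *hosts* and the next $\lceil M/4\rceil$ tips *guests*.
2. For each host $u$, run $\mathrm{Fan}(u,\lceil x^7/M\rceil,x^7)$.
3. For each guest $u$ in turn, run $\mathrm{Fan}(u,\tau x^4,x^7)$. Find an output mark that is also in the output of a host not yet matched. Replace this guest and host by that mark.

Let $v$ be the last remaining tip.

**Stage 4 (Grow a good path).** Go home and let every user choose its first AP. Call the resulting configuration $c_0$. Then go to $v$ and play one sample, with mark $u_0$. For $j=1,\dots,K$, repeat the following trial until a block is accepted.

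1. Go to $u_{j-1}$ and play a *block* of $h$ random slots. User $i$ computes its average rate $y_i$ over the block.
2. User $i$ approves with probability $\epsilon^{1-\phi_i}$. Here $\phi_i=U_i(y_i)$ if $j=1$, and $\phi_i=1-|y_i-\rho_i|$ if $j\ge2$. The number $\rho_i$ is its average rate in the first accepted block.
3. Go home. In the next slot, approving users choose their first AP and the others choose their second. Accept the block if the configuration is $c_0$.

Let $u_j$ be the last configuration of the accepted block.

**Stage 5 (Close the cycle).** Run $\mathrm{Fan}(u_K,\tau x^7,x^7)$ and find an output mark $w$ in a used leg. Go to $v$, and repeat forever the following closed route: the sample leading to $u_0$, the $K$ accepted blocks, and shortest routes from $u_K$ to $w$ and from $w$ to $v$.

If a search fails, or Stage 4 needs more than $\tau K$ trials, switch permanently to random play.

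---

A block is accepted exactly when all users approve. Apart from random play and approvals, every decision is a function of the common record. The algorithm is therefore completely uncoupled.

### C. Optimality Results

The first lemma shows that the users can replace resets by returns home.

**Lemma 6.** W.h.p., $\pi(H)\ge\tau/(64qx^9)$.

*Proof.* See Appendix F. ∎

**Lemma 7.** W.h.p., the algorithm does not fail and reaches its final cycle within $O(\tau^7x^{16})$ slots. The cycle consists of the $hK$ slots of the accepted blocks and $O(\tau^2x^7)$ other slots.

*Proof.* See Appendix G. ∎

**Theorem 3.** Let Assumption 1 hold and fix $\delta>0$. Under Algorithm 1, w.h.p.,

$$W(\bar r(T))\ge W^*-\delta\qquad\text{for all }T\ge n^{16/25}\log^{29}n.$$

Moreover, w.h.p. the users settle on a configuration cycle of length $n^{7/25+o(1)}$ and visit at most $n^{16/25+o(1)}$ states in total.

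*Proof.* Given the network and the earlier accepted blocks, the $j$th accepted block is drawn from the $q^h$ continuations of $u_{j-1}$ with probability proportional to $\epsilon^{-\sum_i\phi_i}$. Its score $\sum_i\phi_i$ is therefore within $h^{-1/2}$ of the best available score, except with probability at most

$$q^h\epsilon^{1/\sqrt h}=\exp(h\log q-h^{3/2})=o(1).\tag{4}$$

Consider an auxiliary process that draws $u_0$ from $\pi$ and then draws $K$ blocks by this law. By Lemmas 4 and 7, it can be coupled to agree with Stage 4 w.h.p. Its law does not involve Stages 1–3, so we may analyse it in an unrevealed network.

Generate $u_0$ by $\tau$ slots of random play from $s(0)$. Before drawing each block, reveal $f$ and $g$ on all $h$-step continuations. In total we reveal at most

$$\tau+2q^hK=n^{7/25+o(1)}=o(\sqrt n)$$

edges. So w.h.p. every revealed edge leads to a new state. The sets $\mathcal V^{(1)},\dots,\mathcal V^{(K)}$ of available block averages can thus be coupled, w.h.p., to independent copies of $\mathcal V_h$.

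Let $y^{(j)}$ be the average rate vector of the $j$th accepted block, so that $y^{(1)}=\rho$. Lemma 1(b), (4) and uniform continuity of $W$ give $W(\rho)\ge W^*-\delta/2$ w.h.p.

For $j\ge2$, the score of a block with average $y$ is $N-\|y-\rho\|$. Since $\rho\in\mathcal V^{(1)}$,

$$\operatorname{dist}(\rho,\mathcal V^{(j)})\le d_H(\mathcal V^{(1)},\mathcal B)+d_H(\mathcal V^{(j)},\mathcal B).$$

By (4), uniformly in $j$,

$$\mathbb E\|y^{(j)}-\rho\|\le2\,\mathbb E\,d_H(\mathcal V_h,\mathcal B)+h^{-1/2}+o(1)=o(1).$$

Hence $K^{-1}\sum_jy^{(j)}-\rho\to0$ in probability.

By Lemma 7, the slots outside the blocks form a fraction $O(1/\tau)$ of the cycle. The learning period and one incomplete cycle together take $O(n^{16/25}\log^{28}n)$ slots. Thus $\bar r(T)-\rho\to0$ in probability, uniformly over $T\ge n^{16/25}\log^{29}n$. Uniform continuity of $W$ gives the utility bound. The remaining claims follow from Lemma 7. ∎

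## VI. Numerical Example

Suppose each user has $M$ APs, the rates are independent and uniform on $[0,1]$, and all users have the same increasing concave utility $U$. Then $I(r)=\sum_iI_1(r_i)$, where $I_1$ is the transform (1) of the uniform law.

By symmetry and convexity, $W^*=NU(r^*)$, where $r^*>1/2$ solves $I_1(r^*)=\log M$. This gives $r^*\approx0.815$ for $M=2$ and $r^*\approx0.877$ for $M=3$. The attainable common rate rises from $1/2$ to $r^*$ as the horizon crosses $n^{16/25+o(1)}$.

## VII. Conclusion

We have determined the exponent of the learning time for random networks with deterministic state evolution. It is $16/25$ both for a centralized controller that sees the state and for completely uncoupled users who do not.

The result is asymptotic. We have not optimized the logarithmic factor, and as stated the upper bound is smaller than $n$ only for extremely large $n$. The algorithm also relies on exact rate observations. The correct logarithmic factor and the effect of measurement noise remain open.

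## VIII. Appendix

### A. Proof of Lemma 1

We use Cramér's theorem [14]. For closed $F$ and open $O$,

$$\limsup_j\tfrac1j\log\mathbb P\{\bar\xi_j\in F\}\le-\inf_FI,\qquad\liminf_j\tfrac1j\log\mathbb P\{\bar\xi_j\in O\}\ge-\inf_OI.$$

(a) The set $\{r\in[0,1]^N:\operatorname{dist}(r,\mathcal B)\ge\eta\}$ is compact and $I$ is lower semicontinuous. So the infimum of $I$ on this set exceeds $\log q$, and the upper bound applies.

(b) By (a) and a union bound, $\mathcal V_h$ lies within $\eta$ of $\mathcal B$ with probability tending to one.

For the other direction, the points with $I(r)<\log q$ are dense in $\mathcal B$, because $I$ is convex and $I(\mu)=0$. By compactness it suffices to approximate one such $r$. Choose $j$ with $q^j\,\mathbb P\{\|\bar\xi_j-r\|<\eta\}>1$. Repeatedly retain only those $j$-step extensions whose average is within $\eta$ of $r$. This defines a supercritical Galton–Watson process, with some survival probability $p>0$.

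Start independent copies at the $q^d$ vertices of depth $d$. With probability $1-(1-p)^{q^d}$, one copy survives. It gives a point of $\mathcal V_h$ within $\eta+N(d+j)/h$ of $r$. Since $d$ and $\eta$ are arbitrary and the distances are bounded, (b) follows. ∎

### B. Proof of Lemma 2

The slot after the discovery of a tree edge is fresh. So the vertices other than $s(0)$ are discovered in at most $k+1$ runs, each of which is a path in the tree.

If $v$ is not among the first $\lambda$ vertices of its run, then $P_\lambda(v)$ lies in that run. Each collision head accounts for at most $\lambda+1$ such vertices of $D_t^\lambda$. Hence

$$|D_t^\lambda|\le1+(k+1)\lambda+k(\lambda+1)\le5k\lambda.$$

The sets $D_t^\lambda$ increase with $t$, and each vertex has $q$ outgoing edges. This gives the bound on fresh slots.

A collision $e$ created in slot $t$ can be counted by $X_\lambda$ in three ways.

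1. Its tail is in $D_t^\lambda$. The expected number of these is at most $5qk\lambda\cdot T_0/n$.
2. Its head is in $D_t^\lambda$. The expected number of these is at most $T_0\cdot5k\lambda/n$.
3. A later fresh edge lands in one of its arms. The expected number of these is at most $T_0\cdot2k(\lambda+1)/n$.

Thus $\mathbb EX_\lambda=O(k\lambda T_0/n)$. In particular,

$$\mathbb EX_{x^6}=O(x^4/\log^3n),\qquad\mathbb EX_\ell=O(x^5/\log^3n).$$

Now let $e$ be counted by $Y$, with witnesses $e_1,e_2$. If $e$ is the last of the three to be created, then both its tail and its head were in $D_t^\ell$ at that time. Otherwise, $e$ was already counted by $X_\ell$ when the later witness landed in one of its arms. Therefore

$$\mathbb EY\le5qk\ell\cdot\frac{5k\ell}n+T_0\,\mathbb EX_\ell\cdot\frac{2(\ell+1)}n=O(x^3/\log^4n).$$

Apply Markov's inequality to the final counts. ∎

### C. Proof of Lemma 3

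Fix $v$. Let $\mathcal T$ be a shortest-path tree, directed towards $v$, on the vertices that reach $v$ within $\ell$ steps. Depth in $\mathcal T$ means distance to $v$. Let $E$ be the set of collisions in $\mathcal T$.

Each vertex has at most one incoming tree edge. So deleting $E$ splits $\mathcal T$ into $|E|+1$ directed paths of tree edges, which we call *strands*. Each strand has at most $\ell+1$ vertices and ends at $v$ or at the tail of an edge of $E$. Hence

$$|\mathcal T|\le(\ell+1)(|E|+1).\tag{5}$$

For $e\in E$, let $d(e)\in[0,\ell]$ be the depth of its head. For each strand, list the edges of $E$ that land on it in nondecreasing order of $d$. Give $e$ the following children, when they exist:

- the first edge on the list of the strand that ends at the tail of $e$;
- the successor of $e$ on its own list.

If $E$ is nonempty, this makes it a rooted binary tree, and $d$ is nondecreasing from parent to child.

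The head of a child $e'$ of the first kind is the ancestor of the tail of $e$ at distance $d(e')-d(e)-1$. The head of a child of the second kind is the ancestor of the head of $e$ at distance $d(e')-d(e)$. Two consequences follow.

First, a node with two children is counted by $Y$. So the binary tree has at most $x^3+1$ leaves.

Second, a node with a child $e'$ satisfying $d(e')-d(e)\le x^6$ is counted by $X_{x^6}$. On any root-to-leaf path, $d$ increases by more than $x^6$ at most $\ell/x^6=x$ times. So each such path contains at most $x+1$ nodes not counted by $X_{x^6}$.

These paths cover $E$, and therefore

$$|E|\le x^4+(x^3+1)(x+1)\le5x^4.$$

Substituting in (5) gives $|\mathcal T|\le12x^{11}$. ∎

### D. Proof of Lemma 4

Let $d$ be the largest integer with $q^d\le n/\log n$. Fix two distinct states, and reveal $g$ breadth first from both at once. Call an edge *lost* if its head has already been seen, and do not continue along it. Level $j$ has at most $2q^j$ edges, each lost with conditional probability at most $4q^j/n$.

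The levels with $q^j\le n^{1/10}$ contain at most two lost edges in total, except with probability $O(n^{-12/5})$. By Chernoff's bound, each later level $j<d$ contains at most $16q^{2j}/n+\log^2n$ lost edges, except with probability $n^{-\omega(1)}$.

A lost edge at level $j$ removes a fraction $q^{-j}$ of the walks from its root. So the total fraction removed from either root is at most

$$\frac2q+\sum_{j<d:\ q^j>n^{1/10}}\left(\frac{16q^j}n+\frac{\log^2n}{q^j}\right)\le\frac12+o(1).$$

Each root therefore has at least $m=\lceil q^d/4\rceil$ unrevealed edges at level $d$, and these two families are disjoint.

Reveal $m$ edges of the first family. Since $m=o(n)$, they have at least $m/2$ distinct heads, except with probability $n^{-\omega(1)}$. Now reveal $m$ edges of the second family. Each hits a new one of those heads with probability at least $m/(4n)$, until $m/4$ of them have been hit. So there are at least $m^2/(8n)$ common heads, again except with probability $n^{-\omega(1)}$.

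The two $d$-step distributions of random play consequently overlap in mass at least

$$q^{-d}\,\frac{m^2}{8n}\ge\frac1{128q\log n}.$$

A union bound gives this for all pairs of states w.h.p. Total variation distance then contracts by a factor $1-1/(128q\log n)$ every $d=O(\log n)$ slots. After $\tau-1$ slots it is $\exp(-\Omega(\log^2n))\le n^{-3}$. ∎

### E. Proof of Lemma 5

The configurations of mass less than $1/(4qn)$ have total mass at most $1/4$. Fix $j$ groups and reveal their points one at a time. While their union has measure less than $1/4$, the next point is new and has mass at least $1/(4qn)$ with probability at least $1/2$.

By Hoeffding's inequality, except with probability $e^{-j\beta/8}$, the final measure is at least

$$\min\left\{\frac14,\frac{j\beta}{16qn}\right\}=\frac{j\beta}{16qn}.$$

There are at most $n^j$ choices of groups, and $\sum_{j\ge1}(ne^{-\tau/8})^j=n^{-\omega(1)}$. ∎

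### F. Proof of Lemma 6

Put $m=x^7$ and $\beta=\tau x^9$. Cut the marks of Stage 1 into consecutive groups $Z_1,Z_1',\dots,Z_m,Z_m'$ of size $\beta$. Condition on $Z_1,\dots,Z_m$, and assume that they satisfy Lemma 5. For a set $J$ of indices, write $Z_J=\bigcup_{i\in J}Z_i$.

Let $J,J'$ be disjoint sets of indices, each of size $j\le m/4$. The probability that $Z_i'$ misses $Z_J$ for every $i\notin J\cup J'$ is at most

$$\exp\left(-\frac{m\beta}2\cdot\frac{j\beta}{16qn}\right)\le\exp\left(-\frac{j\tau^2}{32q}\right).$$

There are at most $m^{2j}$ such pairs. So w.h.p., for every $J$ with $1\le|J|\le m/4$, more than $|J|$ indices $i\notin J$ have $Z_i'\cap Z_J\ne\emptyset$. For each such $i$, every mark of $Z_i$ has a route to $Z_J$ of length at most $2\beta\tau$.

Start with $J=\{1\}$. Every mark of $Z_1$ has a route to $o$ of length at most $\beta\tau$. After at most $\log_2m$ doublings, we obtain a set $J$ with $|J|\ge m/4$. All marks of $Z_J$ have routes to $o$ of length at most

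$$2\beta\tau(1+\log_2m)\le\tau^3x^9.$$

Hence $Z_J\subseteq H$, and $\pi(H)\ge m\beta/(64qn)\ge\tau/(64qx^9)$. ∎

### G. Proof of Lemma 7

We check every search using (H). There are fewer than $n$ searches, so a union bound applies. We also apply Lemma 5 to the legs, to the feet, and to the hosts' outputs in each round. Its conclusion holds for all subcollections, including those chosen adaptively.

*Going home.* By Lemma 6 and (H), each return succeeds. It takes $O(\tau^3x^9)$ slots.

*Stage 2.* There are $\tau x^9$ legs, and only $x^4$ are ever used. So the feet of unused legs always have measure at least $\tau/(32qx^9)$. Each fan has $x^9$ marks, and (H) applies.

Each tip has a route from $o$ of length at most $\tau x^7$. Every mark of a used leg has a route to the corresponding tip of length at most $2\tau x^7+x\cdot\tau x^6=3\tau x^7$.

*Stage 3.* Each host's output has at least $x^{14}/M$ marks, and the hosts have at most $2x^{14}$ marks in total. When a guest is processed, at least $M/4$ hosts are unmatched. Their outputs have measure at least $1/(64qx^{11})$. The guest has $\tau x^{11}$ marks, so (H) applies.

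A round leaves at most $3M/4$ tips and adds at most $\tau x^7$ to the route lengths. There are $O(\log n)$ rounds. Thus $v$ has a route of length at most $\tau^2x^7$ from $o$ and from every mark of every used leg.

*Stage 4.* A trial is accepted with probability at least $\epsilon^N$, and $\epsilon^{-N}=o(\log n)$. By Markov's inequality, $\tau K$ trials suffice w.h.p.

*Stage 5.* The $x^4$ used legs have measure at least $1/(16qx^{14})$. The fan has $\tau x^{14}$ marks, so (H) applies. Outside the accepted blocks, the closed route has length at most $\tau+\tau x^7+\tau^2x^7$.

*Total time.* Stage 1 takes $2\tau^2x^{16}$ slots. Stages 2, 3, 4 and 5 return home $x^7$, $O(\tau x^7)$, $O(\tau^4x^7)$ and $O(\tau x^7)$ times, respectively. The activity between successive returns takes $O(hK)=o(x^9)$ slots. The total is

$$O(\tau^4x^7\cdot\tau^3x^9)=O(\tau^7x^{16}).\qquad∎$$
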